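\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{The resolution of stochastic search\\ for multidimensional change-in-velocity detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
CPLASS detects changes in the velocity of a noisy $d$-dimensional trajectory by a Metropolis--Hastings search over changepoint configurations. Each changepoint carries a penalty $\lambda=(d+1)(\log n)^\gamma$, $\gamma>1$. The existing consistency theory concerns the global maximizer of the criterion. We determine when the search itself succeeds in polynomial time. For trajectories on $[0,1]$ with bounded speeds and velocity jumps bounded below, the shortest segments that the search can always resolve have length of exact order
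\[
(\lambda/n)^{1/6},\qquad(\lambda/n)^{1/4},\qquad(\lambda/n)^{1/3}
\]
when a local move may insert up to one, two or three changepoints. Above the relevant threshold the chain mixes in polynomial time and recovers the number and locations of the changes from any initial state. The number of changes may grow with $n$. Below the threshold, some signals and initial states defeat any given polynomial number of iterations. CPLASS inserts pairs, and at segment length $n^{-1/4}$ it fails even from its default initialization, although the global maximizer is consistent. Adding a three-point move closes this gap.
\end{abstract}

\section{Introduction}

For changes in mean, dynamic programming computes the penalized likelihood estimator exactly, so a theorem about the estimator is also a theorem about the software. For changes in velocity the two come apart. Continuity ties neighboring segments together, and a single new changepoint may be useless even where several together would improve the fit greatly. The CPLASS method of \citet{cplass}, designed for intracellular transport, therefore explores changepoint configurations with a Metropolis--Hastings chain, in the tradition of \citet{green} and \citet{lavielle}.

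\citet{source} proved that, for a fixed signal, the global penalized maximum-likelihood estimator selects the correct number of segments and locates the changes at rate $(\log n/n)^{1/2}$. Their Remark~2 points out that this does not cover the output of a finite run. The search is so far supported by ergodicity and by simulation. Its most distinctive move inserts two changepoints at once, and is motivated by a numerical example with a short segment \citep[Section~2.4.2]{cplass}. This leaves open how short the segments can be before the search fails, and how much the paired move gains.

Other algorithms are better understood. In one dimension, CPOP optimizes an $\ell_0$-penalized criterion exactly \citep{cpop}, and Narrowest-Over-Threshold resolves segments of length of order $(\log n/n)^{1/3}$ in polynomial time \citep{not}. \citet{narula} compute a single shared breakpoint exactly in any dimension. For Metropolis--Hastings model search, \citet{ywj} prove rapid mixing in variable selection under a restricted eigenvalue condition. That condition fails here, because the regressors attached to neighboring changepoints are almost collinear. The closest precedent is the work of \citet{kim} on dyadic Bayesian CART. They show that one-node moves are slow to reach deep isolated signals, and that attaching whole twigs repairs this. Their analysis uses an orthogonal Haar design.

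We find the exact resolution of the search. Let $\delta$ be the minimum segment length, let $\lambda$ be the penalty per changepoint, and suppose that a local move inserts at most $r$ changepoints. Put
\begin{equation}\label{eq:p}
p_1=6,\qquad p_2=4,\qquad p_3=3 .
\end{equation}
If $n\delta^{p_r}$ exceeds a constant multiple of $\lambda$, the search is consistent after polynomially many iterations (Theorem~\ref{thm:upper}). The degree of the polynomial does not depend on the number of changes. If $n\delta^{p_r}=o(\lambda)$, no polynomial suffices (Theorem~\ref{thm:lower}). Up to logarithms, the paired move thus improves the resolution from $n^{-1/6}$ to $n^{-1/4}$, while the criterion itself resolves $n^{-1/3}$. Between the last two scales the estimator is consistent and the algorithm can fail. A three-point move attains the resolution of the criterion.

The main technical result is geometric. Once every true changepoint has an estimated one nearby, moving a single estimated changepoint removes a fixed fraction of the largest local error. This holds however many superfluous changepoints are present and however they cluster. We combine this fact with established tools: the decay of inverse spline Gram matrices \citep{demko}, ascent paths as in \citet{ywj} and \citet{zhou}, the complementary-path encoding of \citet{js}, and the entropy production identity for reversible chains.

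\section{Model and search}\label{sec:model}

We observe
\[
Y_i=f^0(i/n)+\eps_i,\qquad \eps_i\overset{\mathrm{ind.}}{\sim}\mathcal N_d(0,\sigma_0^2I_d),\qquad i=1,\dots,n,
\]
where $d$ is fixed and $\sigma_0^2\in\Omega=[\underline\sigma^2,\overline\sigma^2]\subset(0,\infty)$. The signal $f^0$ is continuous and piecewise linear, with velocities $V_1,\dots,V_{K+1}$ and changepoints $\tau_j^0=s_j/n$ for integers $1=s_0<s_1<\dots<s_K<s_{K+1}=n$. Fix $v>0$ and $L\ge3v$, and write $|\cdot|$ for the Euclidean norm. The class $\mathcal C(\delta)$ consists of the signals with
\[
s_{j+1}-s_j\ge n\delta,\qquad |V_{j+1}-V_j|\ge v,\qquad |V_j|\le L\qquad\text{for all }j.
\]
The signal, $K$ and $\delta$ may all depend on $n$. We write $f$ for the sequence $(f^0(i/n))_{i\le n}$ and set
\[
D=n\delta,\qquad D_j=\min(s_j-s_{j-1},\,s_{j+1}-s_j),\qquad W_j=(V_{j+1}-V_j)/n .
\]

A \emph{configuration} is a set $S\subseteq I=\{2,\dots,n-1\}$. Its \emph{nodes} are the points of $S\cup\{1,n\}$. We write $S+y$ and $S-x$ for insertion and deletion. Let $\mathcal L_S$ be the space of sequences that are affine between consecutive nodes. Let $P_S$ be the orthogonal projection onto it for the unnormalized norm $\|u\|^2=\sum_i|u(i)|^2$, and put
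\[
\RSS(S)=\|Y-P_SY\|^2,\qquad b(S)=\|f-P_Sf\|^2 .
\]
For fixed $\gamma>1$, the strengthened Schwarz criterion is, up to an additive constant,
\begin{equation}\label{eq:Phi}
\Phi(S)=\psi(\RSS(S))-\lambda|S|,\qquad
\psi(z)=\max_{\sigma^2\in\Omega}\Bigl\{-nd\log\sigma^2-\frac{z}{\sigma^2}\Bigr\},\qquad
\lambda=(d+1)(\log n)^\gamma .
\end{equation}
As in CPLASS, the velocities are fitted by unconstrained least squares and $|S|$ is not capped. The optional speed penalty is discussed in Remark~\ref{rem:speed}.

The \emph{search of order} $r\in\{1,2,3\}$ is a Markov chain $(X_t)$ with kernel $\mathsf P$ and target $\pi(S)\propto e^{\Phi(S)}$. With probability $1/2$ it stays put. Otherwise it chooses one of the following move types, with fixed probabilities, and applies the Metropolis--Hastings rule for that type.
\begin{itemize}\setlength\itemsep{1pt}
\item \emph{Shift.} Move a uniformly chosen point of $S$ to a uniformly chosen point of $I\setminus S$.
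\item \emph{Birth or death of $k$ points}, one type for each $k\le r$. With probability $1/2$, draw a uniform $k$-subset of $I\setminus S$, and propose its insertion if it lies within one segment. Otherwise propose deleting $k$ consecutive points of $S$, chosen uniformly.
\item \emph{Independent proposal.} Propose a new set containing each site independently with probability $1-e^{-\nu/n}$, where $\nu>0$ is fixed.
\end{itemize}
A move that cannot be carried out leaves the state unchanged. Shifts, births and deaths are called \emph{local} and have positive probabilities. The independent proposal may have probability zero. The \emph{default start} draws $X_0$ from the law of the independent proposal.

The case $r=2$ has the four move types and the initialization of CPLASS, with the law of the inserted pair made explicit. That law matters only in Theorem~\ref{thm:lower}(ii). The other results hold whenever each permitted local move is proposed with probability at least $n^{-4}$.

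\section{Main results}\label{sec:results}

Let $\eta\in(0,1/8]$ be the absolute constant fixed in Appendix~\ref{app:shift}. Given $S$, let $x_j$ be a node nearest to $s_j$, let $x_j'$ be a second nearest, and define
\[
a_j=|x_j-s_j|,\qquad \ell_j=\min\{|x'_j-s_j|,\lfloor D_j/2\rfloor\},\qquad
\mu_j=|W_j|^2a_j^2\ell_j,\qquad \mu(S)=\max_{1\le j\le K}\mu_j ,
\]
with $\mu(S)=0$ if $K=0$. The number $\mu_j$ measures the squared error caused by misplacing $s_j$. We say that $S$ \emph{covers} if $a_j\le\eta D$ for every $j$. In the three lemmas, $f^0\in\mathcal C(\delta)$, $n\delta^3\ge1$, and $n$ is large.

\begin{lemma}[Gain from a birth]\label{lem:birth}
If $S$ does not cover, then for each $r\in\{1,2,3\}$ there is a set $U$ of $r$ vacant sites in one segment of $S$ with
\[
b(S)-b(S\cup U)\ge c\,v^2n\delta^{p_r},
\]
where $c>0$ is absolute.
\end{lemma}

\begin{lemma}[Gain from a shift]\label{lem:shift}
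There are absolute constants $c,C>0$ such that, whenever $S$ covers:
\begin{enumerate}
\item[(i)] $b(S)-b(S+y)\le C\mu(S)$ for every $y\in I\setminus S$;
\item[(ii)] if $\mu(S)\ge1$, then $b(S-x+y)\le b(S)-c\mu(S)$ for some $x\in S$ and $y\in I\setminus S$.
\end{enumerate}
\end{lemma}

Let $G_M$ be the set of covering configurations with $|S|=K$ and $\mu(S)\le M\log n$. Appendix~\ref{app:tools} defines an event $\mathcal E_n$, depending only on the noise, with $\mathbb P(\mathcal E_n)\to1$.

\begin{lemma}[Ascent from every wrong configuration]\label{lem:ascent}
There is $A=A(v,\Omega)\ge1$, and for each $B>0$ there are $M,C$ depending only on $(B,d,\Omega)$, with the following property. Suppose that $n\delta^{p_r}\ge A\lambda$ and that $\mathcal E_n$ holds. Then every $S\notin G_M$ has a successor $\mathsf TS$, differing from it in at most three sites, with
\[
\Phi(\mathsf TS)\ge\Phi(S)+B\log n .
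\]
The search of order $r$ can reach $\mathsf TS$ by one local move, or by two local moves through a state where $\Phi\ge\Phi(S)-C\log n$.
\end{lemma}

Call $S$ \emph{$C$-accurate} if it has exactly $K$ points $n\widehat\tau_1<\dots<n\widehat\tau_K$ and
\[
|\widehat\tau_j-\tau_j^0|\le C\Bigl(\frac{\log n}{D_j}\Bigr)^{1/2}\qquad\text{for all }j .
\]
For a fixed signal this is the rate $(\log n/n)^{1/2}$ of \citet{source}. On $G_M$ we have $\ell_j=\lfloor D_j/2\rfloor$, so its members are $C$-accurate with $C=(3M)^{1/2}/v$. By Lemma~\ref{lem:ascent} with $r=3$, on $\mathcal E_n$ every global maximizer of $\Phi$ is accurate once $n\delta^3\ge A\lambda$.

\begin{theorem}[Consistency of the search above the threshold]\label{thm:upper}
Let $r\in\{1,2,3\}$ and $\delta\ge(A\lambda/n)^{1/p_r}$. There is $C_*=C_*(d,\Omega)$ such that the following hold with probability tending to one, uniformly over $f^0\in\mathcal C(\delta)$ and over initial states.
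\begin{enumerate}
\item[(i)] $\max_S\|\mathsf P^t(S,\cdot)-\pi\|_{\mathrm{TV}}\le e^{-n}$ for all $t\ge n^{C_*}$.
\item[(ii)] For each fixed $B>C_*$, every $X_t$ with $n^{C_*}\le t\le n^B$ is $C$-accurate, where $C=C(B,d,\Omega,v)$.
\item[(iii)] If $K$ is bounded, the best state visited in a run of at least $n^{C_*}$ iterations is $C$-accurate, where $C$ does not depend on $n$.
\end{enumerate}
\end{theorem}

Part (iii) concerns the output rule of CPLASS. Part (ii) covers the same rule after a burn-in, with $K$ as large as $1/\delta$ permits. For the converse, say that $S$ \emph{overlooks} the signal if some interval containing five of the $s_j$ contains no point of $S$.

\begin{theorem}[Failure of the search below the threshold]\label{thm:lower}
Fix $B>0$. In each of the following cases there are signals $f^0\in\mathcal C(\delta)$, with $K$ bounded, such that
\[
\mathbb P\bigl(X_t\text{ overlooks the signal for every }t\le n^B\bigr)\longrightarrow1 .
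\]
\begin{enumerate}
\item[(i)] $r\in\{1,2,3\}$, $\delta=o\{(\lambda/n)^{1/p_r}\}$, and $X_0$ is a suitable nonrandom state. Without independent proposals one may take $K=5$ and $X_0=\emptyset$.
\item[(ii)] $r=2$, $\delta\le n^{-1/4}$, and $X_0$ is the default start.
\end{enumerate}
For $r\le2$ the signals can be taken in $\mathcal C(n^{-3/10})$, where the global maximizer and the search of order three are both consistent.
\end{theorem}

\begin{remark}\label{rem:gamma}
The proofs use $\gamma>1$ through $\lambda/\log n\to\infty$. The penalty then dominates the noise, but a polynomial run also cannot afford to lose a fixed fraction of one penalty. The results are asymptotic, and we have not tried to make $C_*$ small. Waiting for an independent proposal to hit the maximizer would take about $n^K$ iterations, whereas $C_*$ depends on neither $K$ nor $\gamma$.
\end{remark}

\begin{remark}\label{rem:speed}
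CPLASS may subtract a speed penalty $\sum_j(|\widehat V_j|-s_{\mathrm{cap}})_+$ from $\Phi$. Theorem~\ref{thm:lower}(i) remains true with it. In the setting of Theorem~\ref{thm:upper} with $L<s_{\mathrm{cap}}$, the penalty leaves the global maximizers unchanged and alters $\pi$ by $o(1)$ in total variation. The chain analyzed here therefore also samples approximately from the speed-penalized target. We do not prove Theorem~\ref{thm:upper} or Theorem~\ref{thm:lower}(ii) for a chain that uses this penalty in its acceptance ratio. CPLASS also leaves the variance unrestricted, which makes no difference to polynomial runs from the default start.
\end{remark}

\paragraph{Proof strategy.}
A missed feature of duration $\delta$ has amplitude of order $\delta$. Three new changepoints can form a hat of the same width, which lowers the residual sum of squares by about $n\delta^3$. Two can only form a ramp, whose plateau extends far beyond the feature, and the gain falls to $n\delta^4$. One forms a hinge, and the gain falls to $n\delta^6$. Comparing these gains with $\lambda$ gives \eqref{eq:p}.

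Above the threshold, births lead to a covering configuration. Errors of order $\lambda$ may remain, which are too small to pay for a birth and too large to ignore. Lemma~\ref{lem:shift} reduces them to order $\log n$ by shifts, which incur no penalty. Superfluous points can then be deleted. Below the threshold we plant oscillations orthogonal to affine functions, in a number large enough to defeat the independent proposal. From the default start the chain may capture some of them and create spare changepoints along the way. An entropy bound shows that there are too few of these to find the remaining oscillations.

\section*{Organization of the appendices}

Appendix~\ref{app:tools} collects spline and noise estimates. Appendices~\ref{app:birth}--\ref{app:ascent} prove the three lemmas, and Appendices~\ref{app:upper} and~\ref{app:lower} prove the two theorems. Appendix~\ref{app:remark} justifies Remark~\ref{rem:speed}.

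\appendix
\setcounter{theorem}{0}\setcounter{equation}{0}
\renewcommand{\thetheorem}{S.\arabic{theorem}}
\renewcommand{\theequation}{S.\arabic{equation}}

\section{Notation and spline tools}\label{app:tools}

Throughout, $n$ is large and intervals are intervals of integers. The \emph{kink} of $u$ at $i\in I$ is $u(i-1)-2u(i)+u(i+1)$, so $\mathcal L_S$ consists of the sequences with no kink outside $S$. The hinge $h_z(i)=(i-z)_+$ has a unit kink at $z$, and $f-\sum_jW_jh_{s_j}$ is affine. We write $\|u\|_J$ for the norm restricted to $J$. The inner product of a scalar sequence with an $\R^d$-valued one is a vector in $\R^d$.

For $s\in S$, let $\varphi_{S,s}$ be a scalar unit vector in $\mathcal L_S$ orthogonal to $\mathcal L_{S-s}$. Then
\begin{equation}\label{eq:drop}
\RSS(S-s)-\RSS(S)=|\ip{\varphi_{S,s}}{Y}|^2,\qquad b(S-s)-b(S)=|\ip{\varphi_{S,s}}{f}|^2 .
\end{equation}

The \emph{hat} at a node is the scalar element of $\mathcal L_S$ equal to one there and to zero at the other nodes. Consider a segment of length $\ell$, and give its endpoints weight $1/2$. On it, the two hats have squared norm $\ell/3+1/(6\ell)$ and inner product $\ell/6-1/(6\ell)$. Two facts follow. First,
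\begin{equation}\label{eq:affine}
\max_J|u|^2\le6\|u\|_J^2/\ell\qquad\text{if $u$ is affine on an interval $J$ of length $\ell$.}
\end{equation}
Second, the Gram matrix of the hats is tridiagonal and nonnegative, and in each row the off-diagonal sum is at most half the diagonal entry. The Gram matrix $\Gamma$ of the normalized hats is therefore the identity plus a tridiagonal matrix of operator norm at most $1/2$. The Neumann series gives
\begin{equation}\label{eq:inverse}
|(\Gamma^{-1})_{ik}|\le2\cdot2^{-|i-k|}.
\end{equation}

\begin{lemma}\label{lem:tools}
The following hold for every $S$, with $C$ absolute.
\begin{enumerate}
\item[(a)] The coefficient of $\varphi_{S,s}$ on the normalized hat $k$ nodes away from $s$ is at most $C2^{-k}$ in absolute value. Hence $\|\varphi_{S,s}\|_J\le C2^{-k}$ if at least $k$ nodes separate $J$ from $s$.
\item[(b)] Suppose that all kinks of $u$ in the interior of an interval $J$ lie in $S$, and that $u$ is orthogonal to each hat whose three defining nodes lie in $J$. Then $|u(i)|^2\le C\|u\|_J^2/\operatorname{dist}(i,\partial J)$ for $i$ in the interior of $J$.
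\item[(c)] Let $z\in I\setminus S$ have nearest node $x$ and second nearest node $x'$. There is $R\in h_z+\mathcal L_S$ that vanishes outside the convex hull of $\{z,x,x'\}$ and satisfies $|R|\le|z-x|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) All hats except those at $s$ and its two neighbors lie in $\mathcal L_{S-s}$. So $\varphi_{S,s}$ has at most three nonzero inner products with the normalized hats, each at most one in absolute value. Apply \eqref{eq:inverse}.

(b) Assume $u(i)\ne0$. Cut $J$ into pieces at the points of $S$, and call a piece \emph{low} if $|u|<|u(i)|$ throughout it. Suppose there are low pieces on both sides of $i$. The maximum of $|u|$ between them is attained at a node $z$ that belongs to neither. Orthogonality to the hat at $z$ and diagonal dominance give $|u(z)|\le|u(z)|/2$, which is impossible. So on one side of $i$ no piece is low. Sum \eqref{eq:affine} over the pieces on that side.

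(c) The points $z,x,x'$ are consecutive nodes of $S+z$. Take the hat on them, scaled to have a unit kink at $z$. Put $a=|z-x|$ and $a'=|z-x'|$. Its value at the middle point is $-aa'/(a+a')$ if that point is $z$, and $a$ if it is $x$.
\end{proof}

There are at most $n^3$ distinct normalized hats $\Lambda$ over all configurations. Let $\mathcal E_n$ be the event that $|\ip{\Lambda}{\eps}|^2\le10d\,\overline\sigma^2\log n$ for all of them and that $|\,\|\eps\|^2/(nd)-\sigma_0^2|\le\sigma_0^2/4$. A Gaussian union bound and the law of large numbers give $\mathbb P(\mathcal E_n)\to1$. From now on we condition on data in $\mathcal E_n$. By Lemma~\ref{lem:tools}(a), there is $\xi=C(d,\Omega)\log n$ such that, for all $s\in S\subseteq S'$,
\begin{equation}\label{eq:noise}
|\ip{\varphi_{S,s}}{\eps}|^2\le\xi,\qquad
\|(P_{S'}-P_S)\eps\|^2\le\xi|S'\setminus S|,\qquad
\|P_S\eps\|^2\le\xi(|S|+1).
\end{equation}
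The last two bounds follow by inserting points one at a time, and also hold for $S=\emptyset$. With $S^0=\{s_1,\dots,s_K\}$ we obtain
\begin{equation}\label{eq:rss}
\RSS(S)\ge\RSS(S\cup S^0)\ge\|\eps\|^2-\xi(|S|+K+1),\qquad
\RSS(S)\le2nL^2+2\|\eps\|^2 .
\end{equation}

We use two more elementary facts. The derivative $\psi'$ lies in $[-\underline\sigma^{-2},-\overline\sigma^{-2}]$ and is Lipschitz with constant $1/(nd\underline\sigma^4)$. By stationarity, for every set $\mathcal A$ of configurations,
\begin{equation}\label{eq:stat}
\mathsf P^t(S,\mathcal A)\le\pi(\mathcal A)/\pi(S).
\end{equation}

\section{Proof of Lemma~1: Gain from a birth}\label{app:birth}

Let $\rho=f-P_Sf$. For every nonzero scalar $u\in\mathcal L_{S\cup U}$,
\begin{equation}\label{eq:test}
b(S)-b(S\cup U)\ge|\ip{u}{\rho}|^2/\|u\|^2 .
\end{equation}
Choose $j$ with $a_j>\eta D$, and put $s=s_j$ and $q=\lfloor\eta D/2\rfloor$. The interval $[s-2q,s+2q]$ contains no node, and $\rho-W_jh_s$ is affine on it. Let $\Lambda_z(i)=(1-|i-z|/q)_+$. The sequence $\Lambda_{s-q}-2\Lambda_s+\Lambda_{s+q}$ is orthogonal to affine sequences. Its inner product with $h_s$ is $q^2-(q^2-1)/3\ge2q^2/3$. Hence for some $z\in\{s-q,s,s+q\}$,
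\begin{equation}\label{eq:hat}
|\ip{\Lambda_z}{\rho}|\ge|W_j|q^2/6 .
\end{equation}

For $r=3$, take $u=\Lambda_z$ in \eqref{eq:test}. Since $\|\Lambda_z\|^2\le q$, the gain is at least $c|W_j|^2q^3$.

For $r=2$, write $\Lambda_z$ as the difference of the ramps $(h_{z-q}-h_z)/q$ and $(h_z-h_{z+q})/q$. Each has two kinks and squared norm at most $n$, so one of them gains at least $c|W_j|^2q^4/n$.

For $r=1$, use $q\Lambda_z=h_{z-q}-2h_z+h_{z+q}$. Each hinge has squared norm at most $n^3$, so one of them gains at least $c|W_j|^2q^6/n^3$.

Substituting $|W_j|\ge v/n$ and $q\ge\eta n\delta/4$ proves the lemma.\qed

\section{Proof of Lemma~2: Gain from a shift}\label{app:shift}

In this appendix $c$ and $C$ are absolute and do not depend on $\eta\le1/8$. We may assume $K\ge1$. Write $\mu=\mu(S)$ and $\rho=f-P_Sf$.

\paragraph{Step 1. Decomposing the residual.}
Since $S$ covers, $x_1<\dots<x_K$ are points of $S$. Also $a_j\le\ell_j$ and $|x_j'-s_j|\le D_j+\eta D\le3\ell_j$. Let $R_j$ be given by Lemma~\ref{lem:tools}(c) for $z=s_j$, with $R_j=0$ if $a_j=0$. It is supported in $N_j=[s_{j-2},s_{j+2}]$, where indices are truncated to $[0,K+1]$, and $\|W_jR_j\|^2\le C\mu_j$. Put $E_j=W_j(R_j-P_SR_j)$. Then
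\[
\rho=\sum_jE_j,\qquad\|E_j\|^2\le C\mu_j ,
\]
and each nonzero $E_j$ is a vector multiple of $\varphi_{S+s_j,s_j}$. At least $|j-k|-3$ of the $x_i$ separate $s_j$ from $N_k$. Since $\ip{E_j}{E_k}=\ip{E_j}{W_kR_k}$, Lemma~\ref{lem:tools}(a) gives
\begin{equation}\label{eq:decay}
|\ip{E_j}{E_k}|\le C2^{-|j-k|}\sqrt{\mu_j\mu_k},\qquad\|\rho\|_{N_j}^2\le C\mu .
\end{equation}
In the same way, if $s_j$ is the true changepoint nearest to $y\notin S$, then
\[
|\ip{\varphi_{S+y,y}}{f}|=\Bigl|\sum_kW_k\ip{\varphi_{S+y,y}}{R_k}\Bigr|\le C\sum_k2^{-|j-k|}\sqrt{\mu_k}\le C\sqrt\mu .
\]
With \eqref{eq:drop}, this proves (i).

\paragraph{Step 2. The local errors cannot cancel.}
We claim that for all real $w_1,\dots,w_K$,
\begin{equation}\label{eq:riesz}
\Bigl\|\sum_jw_jE_j\Bigr\|^2\ge c\sum_jw_j^2\mu_j .
\end{equation}
Let $u=\sum_jw_jE_j$. Fix $j$ with $a_j>0$, and suppose by symmetry that $x_j<s_j$. In the interior of $J=[s_j-\ell_j,s_j+\ell_j]$, the sequence $u$ has kinks only at $x_j$ and $s_j$. Its kink at $s_j$ is
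\[
w_jW_j=\frac{u(s_j+\ell_j)-u(s_j)}{\ell_j}-\frac{u(s_j)-u(x_j)}{a_j}.
\]
Each of $x_j$, $s_j$ and $s_j+\ell_j$ is an endpoint of a subinterval of $J$, of length at least $\ell_j/2$, on which $u$ is affine. By \eqref{eq:affine}, $w_j^2\mu_j\le C\|u\|_J^2$. The intervals $J$ for different $j$ share at most endpoints, so summing proves \eqref{eq:riesz}.

\paragraph{Step 3. Choosing the point to move.}
Let $\mu_{j_*}=\mu$ and $w_j=e^{-\theta|j-j_*|}$, where $0<\theta\le1/2$. We use the discrete form of the IMS localization identity:
\[
\sum_jw_j^2\ip{\rho}{E_j}=\Bigl\|\sum_jw_jE_j\Bigr\|^2+\frac12\sum_{j,k}(w_j-w_k)^2\ip{E_j}{E_k}.
\]
Since $(w_j-w_k)^2\le\theta^2|j-k|^2e^{\theta|j-k|}w_jw_k$, \eqref{eq:decay} bounds the last term in absolute value by $C\theta^2\sum_jw_j^2\mu_j$. Fix $\theta$ so small that this is at most half the right side of \eqref{eq:riesz}. Then $\sum_jw_j^2\ip{\rho}{E_j}\ge c\mu$, while $\sum_jw_j^2\le C$. So some $j$ satisfies
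\begin{equation}\label{eq:choice}
\ip{\rho}{E_j}\ge c_1\mu,\qquad\mu_j\ge c\mu ,
\end{equation}
with $c_1>0$ absolute. The second bound follows from the first and $|\ip{\rho}{E_j}|\le C\sqrt{\mu_j\mu}$.

Fix this $j$, and drop it from $s,x,x',a,\ell,W,R$. Assume by symmetry that $x=s-a$. We distinguish two cases using a constant $\eta_1\le1/2$ chosen in Step~4.

\paragraph{Step 4. An isolated point: $a\le\eta_1\ell$.}
Here we move $x$ part of the way to $s$. Let $\widehat W$ be the kink of $P_Sf$ at $x$. Then $W-\widehat W$ is the difference of the slopes of $\rho$ on $[s,s+\ell]$ and $[s-\ell,x]$. By \eqref{eq:affine}, \eqref{eq:decay} and \eqref{eq:choice},
\[
|W-\widehat W|\le C(\mu/\ell^3)^{1/2}\le C|W|a/\ell .
\]
Let $t_0\in(0,1/2)$ be a constant. Since $a^2\ge c\mu/(|W|^2\ell)\ge cn/L^2$, there is $t\in[t_0/2,t_0]$ such that $y=x+ta$ is an integer. Let $R'$ be the hat on $\{x,y,x'\}$, scaled to have kink $-1$ at $x$, and put $Z=\widehat WR'$. Then $P_Sf+Z\in\mathcal L_{S-x+y}$.

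We compare $R'$ with $tR$. On $[x,s]$ both are bounded by $a$. If $x'>s$, then on $[s,x']$
\[
R'(i)=-ta\,\frac{x'-i}{x'-y},\qquad tR(i)=-ta\,\frac{x'-i}{x'-x}.
\]
If $x'<x$, both are affine on $[x',x]$ and vanish at $x'$, and
\[
R'(x)=ta\,\frac{x-x'}{y-x'},\qquad tR(x)=ta .
\]
In either case $|R'-tR|\le2a^2/\ell$ outside $[x,s]$. The supports have length at most $4\ell$, so $\|R'-tR\|^2\le Ca^3$. Therefore
\[
\|Z-tWR\|\le|\widehat W-W|\,\|R'\|+|W|\,\|R'-tR\|\le C\sqrt{\eta_1\mu}.
\]
Both $Z$ and $R$ are supported in $N_j$, and $\ip{\rho}{WR}=\ip{\rho}{E_j}$. Thus \eqref{eq:decay} and \eqref{eq:choice} give
\[
b(S-x+y)\le\|\rho-Z\|^2\le b(S)-\bigl(2c_1t-Ct^2-C\sqrt{\eta_1}\bigr)\mu .
\]
Choosing first $t_0$ and then $\eta_1$ small proves (ii) in this case.

\paragraph{Step 5. A cluster: $a>\eta_1\ell$.}
Here we move $x$ all the way to $s$. Take $\eta\le\eta_1/8$. Then $\ell<\eta D/\eta_1\le D/8$, so $\ell=|x'-s|$. Put $S^+=S+s$ and $\rho^+=f-P_{S^+}f$. Since $E_j\in\mathcal L_{S^+}$,
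\begin{equation}\label{eq:add}
b(S)-b(S^+)\ge\ip{\rho}{E_j}^2/\|E_j\|^2\ge c\mu .
\end{equation}

It remains to show that deleting $x$ from $S^+$ costs little. By (i), $\|\rho-\rho^+\|^2\le C\mu$, so $\|\rho^+\|_{N_j}^2\le C\mu$. All kinks of $\rho^+$ strictly between $s_{j-1}$ and $s_{j+1}$ lie in $S^+$, and $\rho^+$ is orthogonal to $\mathcal L_{S^+}$. Lemma~\ref{lem:tools}(b) yields
\[
|\rho^+(i)|^2\le C\mu/D\qquad\text{for }|i-s|\le D/2 .
\]
Let $a'\le a$ be the distance from $x$ to the nearest node of $S^+-x$. Then $\rho^+$ is affine on $[x-a',x]$ and on $[x,x+a']$. Since $f$ has no kink at $x$, the kink $\kappa$ of $P_{S^+}f$ at $x$ satisfies $|\kappa|^2\le C\mu/(Da'^2)$.

The nodes $s$ and $x'$ of $S^+-x$ are within $2\ell$ of $x$. By Lemma~\ref{lem:tools}(c) there is $R''\in h_x+\mathcal L_{S^+-x}$ with $\|R''\|^2\le Ca'^2\ell$. Now $P_{S^+}f-\kappa R''\in\mathcal L_{S^+-x}$ and $\rho^+$ is orthogonal to $R''$, so
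\[
b(S^+-x)-b(S^+)\le\|\kappa R''\|^2\le C\mu\ell/D\le C(\eta/\eta_1)\mu .
\]
Fix $\eta$ so that this is at most half the right side of \eqref{eq:add}. This completes the proof of (ii).\qed

\section{Proof of Lemma~3: Ascent from every wrong configuration}\label{app:ascent}

By \eqref{eq:drop}, \eqref{eq:noise} and Lemma~\ref{lem:shift}(i),
\begin{equation}\label{eq:insert}
0\le\RSS(S)-\RSS(S+y)\le C(\mu(S)+\xi)\qquad\text{if $S$ covers.}
\end{equation}
A covering configuration has at least $K$ points, so each $S\notin G_M$ falls into one of three cases.

\paragraph{Case 1. $S$ does not cover.}
Take $\mathsf TS=S\cup U$ with $U$ from Lemma~\ref{lem:birth}. Then
\[
\RSS(S)-\RSS(S\cup U)=\|(P_{S\cup U}-P_S)Y\|^2\ge\tfrac12cv^2A\lambda-3\xi .
\]
The penalty increases by at most $3\lambda$. If $A$ is large in terms of $v$ and $\Omega$, then $\Phi$ increases by at least $\lambda\ge B\log n$.

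\paragraph{Case 2. $S$ covers and $\mu=\mu(S)>M\log n$.}
Take $\mathsf TS=S-x+y$ from Lemma~\ref{lem:shift}(ii). Let $\varphi=\varphi_{S+y,y}$ and $\varphi'=\varphi_{S+y,x}$. By that lemma and \eqref{eq:drop},
\[
|\ip{\varphi}{f}|^2-|\ip{\varphi'}{f}|^2\ge c\mu,\qquad|\ip{\varphi'}{f}|^2\le|\ip{\varphi}{f}|^2\le C\mu .
\]
Hence
\[
\RSS(S)-\RSS(\mathsf TS)=|\ip{\varphi}{Y}|^2-|\ip{\varphi'}{Y}|^2\ge c\mu-C\sqrt{\mu\xi}-\xi .
\]
The penalty is unchanged. For $M$ large, $\Phi$ increases by at least $B\log n$.

\paragraph{Case 3. $S$ covers, $\mu(S)\le M\log n$ and $|S|>K$.}
Choose $z\in S\setminus\{x_1,\dots,x_K\}$. The windows $\{i:|i-s_j|<\lfloor D_j/2\rfloor\}$ are disjoint, and $\mu_j$ depends only on the nodes in the $j$th window. If $z$ lies in the $j$th window and $x_j\ne s_j$, put $S_1=S-x_j+s_j$. Otherwise put $S_1=S$. Let $\mathsf TS=S_1-z$.

Both $S_1$ and $\mathsf TS$ cover, and each of their local errors is zero or unchanged. If $S_1\ne S$, then $S\subset S_1+x_j$. So \eqref{eq:insert} gives
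\[
\RSS(S_1)\le\RSS(S)+C\log n,\qquad\RSS(\mathsf TS)\le\RSS(S_1)+C\log n ,
\]
where $C$ depends on $M$, $d$ and $\Omega$. Thus $\Phi(S_1)\ge\Phi(S)-C\log n$ and $\Phi(\mathsf TS)\ge\Phi(S)+\lambda-C\log n\ge\Phi(S)+B\log n$.\qed

\section{Proof of Theorem~4: Consistency of the search}\label{app:upper}

In Steps 1--3, $C$ depends only on $d$ and $\Omega$. For a real function $H$ of configurations, put
\[
\mathcal D(H)=\frac12\sum_{S,S'}\pi(S)\mathsf P(S,S')\{H(S)-H(S')\}^2 .
\]
If $S$ and $S'$ differ by a local move, the Metropolis--Hastings rule gives
\begin{equation}\label{eq:flow}
\pi(S)\mathsf P(S,S')\ge n^{-4}\min\{\pi(S),\pi(S')\}.
\end{equation}

\paragraph{Step 1. Reduction to accurate configurations.}
Apply Lemma~\ref{lem:ascent} with $B=4$ and write $G=G_M$. A state $U$ has at most $n^3$ preimages under $\mathsf T$, so their total mass is at most $\pi(U)/4$. By induction, the states with $\mathsf T^iS=U$ have total mass at most $4^{-i}\pi(U)$. Since $\Phi$ increases, the iterates of $S$ end at some $\overline S\in G$. The image of $\pi$ under $S\mapsto\overline S$ is at most $\frac43\pi$, and in particular $\pi(G)\ge3/4$. Cauchy--Schwarz with weights $2^{-i-1}$ gives
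\begin{equation}\label{eq:funnel}
\sum_S\pi(S)\{H(S)-H(\overline S)\}^2
\le\sum_{i\ge0}2^{i+1}4^{-i}\sum_{U\notin G}\pi(U)\{H(U)-H(\mathsf TU)\}^2\le n^C\mathcal D(H).
\end{equation}
For the last inequality, split the passage from $U$ to $\mathsf TU$ into its one or two moves and use \eqref{eq:flow}. Every state on the way has mass at least $n^{-C}\pi(U)$, and each move serves at most $n^3+1$ states $U$.

\paragraph{Step 2. Mixing among accurate configurations.}
On $G$ we have $\ell_j=\lfloor D_j/2\rfloor$, so $G$ is a product set in the coordinates $(x_1,\dots,x_K)$. For $S,S'\in G$, let $U_j$ take its first $j$ points from $S'$ and the others from $S$. Let $U_j'$ take the first $j$ from $S$ and the others from $S'$. Then $(S,S')\mapsto(U_j,U_j')$ is a bijection of $G^2$. We claim that
\begin{equation}\label{eq:splice}
\pi(S)\pi(S')\le n^C\pi(U_j)\pi(U_j').
\end{equation}

This is trivial for $j\in\{0,K\}$. Otherwise let $i=\lfloor(s_j+s_{j+1})/2\rfloor$, and insert both $i$ and $i+1$ into each of the four configurations. Insertion preserves covering and does not increase $\mu$, so by \eqref{eq:insert} each $\RSS$ changes by at most $C\log n$. After the insertion, the fits on $[1,i]$ and $[i+1,n]$ are separate least-squares problems. Exchanging the left halves then preserves the sum of the two values of $\RSS$. Hence
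\[
|\RSS(U_j)+\RSS(U_j')-\RSS(S)-\RSS(S')|\le C\log n .
\]
Inserting the points of $S^0$ one at a time, and using \eqref{eq:insert}, \eqref{eq:rss} and $\RSS(S\cup S^0)\le\|\eps\|^2$, we also obtain
\begin{equation}\label{eq:range}
|\RSS(S)-\|\eps\|^2|\le C(K+1)\log n\qquad(S\in G).
\end{equation}
Since $K\le1/\delta\le n^{1/3}$, the function $\psi$ is within $o(1)$ of an affine function on this range. All four configurations carry the same penalty, so \eqref{eq:splice} follows.

Consecutive states of $S=U_0,U_1,\dots,U_K=S'$ coincide or differ by a shift. Fix $j$ and a value $(U,\widetilde U)$ of $(U_{j-1},U_j)$. A pair $(S,S')$ producing this value is determined by $U'_{j-1}$, and also by $U_j'$. By \eqref{eq:splice}, such pairs have total mass at most $n^C\min\{\pi(U),\pi(\widetilde U)\}$. Cauchy--Schwarz along the path and \eqref{eq:flow} now give
\begin{equation}\label{eq:core}
\sum_{S,S'\in G}\pi(S)\pi(S')\{H(S)-H(S')\}^2\le n^C\mathcal D(H).
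\end{equation}

\paragraph{Step 3. The spectral gap.}
Let $\overline H$ be the mean of $H$ under $\pi(\cdot\mid G)$. By Step~1 and \eqref{eq:core},
\[
\operatorname{Var}_\pi(H)\le2\sum_S\pi(S)\{H(S)-H(\overline S)\}^2+\frac83\sum_{S\in G}\pi(S)\{H(S)-\overline H\}^2\le n^C\mathcal D(H).
\]
The spectral gap $g$ is therefore at least $n^{-C}$. A lazy reversible chain satisfies $\|\mathsf P^t(S,\cdot)-\pi\|_{\mathrm{TV}}\le e^{-gt}/\min\pi$ \citep[Chapter~12]{lp}. By \eqref{eq:rss}, $\log(1/\min\pi)=O(n\lambda)$. This proves (i).

\paragraph{Step 4. Accuracy of the output.}
Apply Lemma~\ref{lem:ascent} with $B+4$ in place of $B$, and call the resulting constant $M'$. Counting preimages gives $\pi(G_{M'}^c)\le n^{-B-1}$. Part (i) and a union bound over $t\le n^B$ prove (ii).

For (iii), the run visits some $G_{M'}\supseteq G$ with probability tending to one, and every global maximizer lies in $G$. The bound \eqref{eq:range} holds on $G_{M'}$ with a larger constant. So the best visited state is within $B'\log n$ of $\max\Phi$, where $B'=C(K+1)$ is bounded. It cannot have a successor that gains $(B'+1)\log n$. By Lemma~\ref{lem:ascent}, it lies in $G_{M''}$ for a constant $M''$.\qed

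\section{Proof of Theorem~5: Failure of the search}\label{app:lower}

Constants may now depend on all fixed parameters, including $B$.

\paragraph{Step 1. The signal.}
Put $q=\lceil n\delta\rceil$, let $\Lambda_z(i)=(1-|i-z|/q)_+$, and fix a unit vector $e\in\R^d$. For a fixed integer $m$ and $z_j=\lfloor jn/(m+1)\rfloor$, define
\[
f=\sum_{j=1}^mf_j,\qquad f_j=\frac{vq}{n}\,\bigl(\Lambda_{z_j-q}-2\Lambda_{z_j}+\Lambda_{z_j+q}\bigr)\,e .
\]
The oscillation $f_j$ has five changepoints and velocities $ve,-3ve,3ve,-ve$, so the signal lies in $\mathcal C(\delta)$. It is supported in $F_j=[z_j-2q,z_j+2q]$ and is orthogonal to affine sequences. Its energy $\mathsf E=\|f_j\|^2$ is of order $q^3/n^2$.

For $r=3$ take $m=1$. Then $\mathsf E=o(\lambda)$, and every $S\ne\emptyset$ satisfies
\[
\RSS(\emptyset)-\RSS(S)\le\|P_SY\|^2\le2\mathsf E+2\xi(|S|+1)=o(\lambda)|S| .
\]
Thus $\pi(S\ne\emptyset)/\pi(\emptyset)\le e^{-\lambda/2}$. By \eqref{eq:stat}, the chain started at $\emptyset$ stays there for $n^B$ steps with probability tending to one.

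From now on $r\le2$. The class $\mathcal C(\delta)$ shrinks as $\delta$ grows, so we may assume $\delta\ge n^{-3/10}$ in (i) and $\delta=n^{-1/4}$ in (ii). Then $\mathsf E\asymp n\delta^3\ge n^{1/10}$. Take $m=\lceil7B\rceil+8$, and let $\mathcal B$ be the set of configurations disjoint from at least two of the $F_j$. An independent proposal meets the different $F_j$ independently, each with probability at most $C\delta\le n^{-1/7}$. Hence
\begin{equation}\label{eq:indep}
\mathbb P(\text{an independent proposal lies outside }\mathcal B)\le mn^{-B-1}.
\end{equation}

\paragraph{Step 2. A few changepoints cannot fit an oscillation.}
Let $w=\lfloor n/(4m+4)\rfloor$. The windows $J_j=[z_j-w,z_j+w]$ are disjoint. We claim that
\begin{equation}\label{eq:blind}
|\ip{u}{f_j}|^2\le Cn\delta^{p_r}\|u\|^2\qquad\text{if $u$ has at most $r$ kinks in }J_j .
\end{equation}
Note that $\sum_i|f_j(i)|\le Cn\delta^2$.

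Let $r=2$ and $i\in F_j$. Either $i$ lies in an affine piece of $u$ of length at least $w/4$, or both ends of its piece adjoin affine pieces of length at least $w/2$. In both cases \eqref{eq:affine} gives $|u(i)|\le C\|u\|n^{-1/2}$, and \eqref{eq:blind} follows.

Let $r=1$. The inner product vanishes unless the kink is at some $z\in F_j$. In that case both adjacent pieces have length at least $w/2$, so the kink has size at most $C\|u\|n^{-3/2}$. Since $|\ip{h_z}{f_j}|\le Cn^2\delta^3$, \eqref{eq:blind} follows again.

\paragraph{Step 3. Proof of (i).}
Start at the set $S_0$ of the $K'=5(m-1)$ changepoints of $f'=f-f_1$. Then $\RSS(S_0)\le\|f_1+\eps\|^2$. Let $\mathcal A=\{S:1\le|S\cap J_1|\le r\}$. We show that
\begin{equation}\label{eq:barrier}
\Phi(S)\le\Phi(S_0)-c\lambda(|S|+1)\qquad\text{for all }S\in\mathcal A\cup\mathcal B .
\end{equation}

For $S\in\mathcal A$, put $u=P_SY-f'\in\mathcal L_{S\cup S_0}$. By \eqref{eq:blind}, \eqref{eq:noise} and $n\delta^{p_r}=o(\lambda)$,
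\[
\RSS(S)=\|f_1+\eps-u\|^2\ge\RSS(S_0)+\tfrac12\|u\|^2-o(\lambda)(|S|+1).
\]
If $|S|>K'$, the extra penalty is at least $\lambda(|S|+1)/(K'+2)$, which gives \eqref{eq:barrier}. If $|S|\le K'$, then $S$ has fewer than $K'$ points outside $J_1$. Some point of $S_0$ is then farther than $q/3$ from $S$. The computation behind \eqref{eq:hat}, applied to $u$ with hats of half-width $\lfloor q/6\rfloor$, gives $\|u\|^2\ge cn\delta^3$. This dominates $\lambda$, so \eqref{eq:barrier} holds again.

For $S\in\mathcal B$, the fit is affine on two of the $F_j$, so $u=P_SY-f$ has $\|u\|^2\ge2\mathsf E$. By \eqref{eq:noise},
\[
\RSS(S)=\|\eps-u\|^2\ge\|\eps\|^2+\tfrac32\mathsf E-C\xi(|S|+1),\qquad
\RSS(S_0)\le\|\eps\|^2+\tfrac54\mathsf E+C\xi .
\]
Since $\mathsf E/\lambda\to\infty$, \eqref{eq:barrier} follows.

There are at most $n^k$ configurations of size $k$, so $\pi(\mathcal A\cup\mathcal B)/\pi(S_0)\le2e^{-c\lambda}$. By \eqref{eq:stat}, the chain avoids $\mathcal A\cup\mathcal B$ for $n^B$ steps with probability tending to one. Consider the first state that meets $J_1$. If a local move produces it, it lies in $\mathcal A$. If an independent proposal produces it, it lies in $\mathcal B$, outside an event of probability $o(1)$ by \eqref{eq:indep}. So with probability tending to one no state meets $J_1$ up to time $n^B$.

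Without independent proposals $\mathcal B$ is not needed, and the argument works with $m=1$ and $S_0=\emptyset$.

\paragraph{Step 4. Proof of (ii): large improvements are few.}
Now $r=2$ and $n\delta^4=1$. Call a pair $(S,S')$ \emph{steep} if the two sets differ at one site and $\Phi(S')\ge\Phi(S)+\lambda/2$. Let $\vartheta(S)$ be the probability that the transition out of $S$ is steep. Steep births and deaths are always accepted, so
\begin{equation}\label{eq:steep}
\vartheta(S)\ge c\,\frac{\#\{\text{steep deletions from }S\}}{\max(|S|,1)}+c\,\frac{\#\{\text{steep insertions into }S\}}{n}.
\end{equation}

Let $\omega_t$ be the law of $X_t$ given the data. Define two laws on pairs by $Q_t(S,S')=\omega_t(S)\mathsf P(S,S')$ and $Q_t'(S,S')=\omega_{t+1}(S')\mathsf P(S',S)$. Reversibility gives the entropy production identity
\[
\KL(\omega_t\|\pi)-\KL(\omega_{t+1}\|\pi)=\KL(Q_t\|Q_t').
\]
For a steep pair, $\mathsf P(S',S)\le e^{-\lambda/2}$, so $Q_t'(\text{steep})\le ne^{-\lambda/2}$. Apply the variational formula for relative entropy to $\lambda/4$ times the indicator of steepness:
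\[
\KL(Q_t\|Q_t')\ge\tfrac14\lambda\,\mathbb E\vartheta(X_t)-ne^{-\lambda/4}.
\]

By \eqref{eq:rss}, $\log\sum_Se^{\Phi(S)}\le\psi(\|\eps\|^2)+C\xi$. Also $\RSS(X_0)\le\|f+\eps\|^2\le\|\eps\|^2+C\mathsf E$. Therefore
\[
\KL(\omega_0\|\pi)\le\mathbb E\log\{1/\pi(X_0)\}\le C\mathsf E+\lambda\,\mathbb E|X_0|\le Cn^{1/4}.
\]
Summing over $t$ yields
\begin{equation}\label{eq:budget}
\sum_{t\le n^B}\mathbb E\vartheta(X_t)\le Cn^{1/4}/\lambda .
\end{equation}

We also need a crude bound on the size of the states. Let $k_n=n/(\lambda\log n)^{1/2}$. If $|X_0|\le\log n$, then by \eqref{eq:rss}
\begin{equation}\label{eq:size}
\pi(|S|\ge k_n)/\pi(X_0)\le e^{Cn+\lambda\log n}\sum_{k\ge k_n}(ne^{-\lambda})^k\le e^{-n}.
\end{equation}
By \eqref{eq:stat}, with probability tending to one $|X_t|<k_n$ for all $t\le n^B$.

\paragraph{Step 5. Proof of (ii): local moves find no new oscillation.}
We first record two situations in which deleting $s\in S$ raises $\RSS$ by at most $C\xi$, so that the deletion is steep. By \eqref{eq:drop} and \eqref{eq:noise}, it suffices that $|\ip{\varphi_{S,s}}{f}|\le C$.
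\begin{enumerate}
\item[(a)] \emph{$s\in J_j$, and either $|S\cap J_j|\le2$ or $S\cap F_j=\emptyset$.} The contribution of $f_j$ is bounded by \eqref{eq:blind} or is zero. For $k\ne j$, Lemma~\ref{lem:tools}(b) on $J_k$ gives $|\varphi_{S,s}|\le Cn^{-1/2}$ on $F_k$. So $f_k$ contributes at most $Cn^{1/2}\delta^2=C$.
\item[(b)] \emph{At least $10\log n$ nodes separate $s$ from every true changepoint.} Modulo $\mathcal L_{S-s}$, each hinge of $f$ is zero or has the representative of Lemma~\ref{lem:tools}(c), whose norm is at most $n^{3/2}$. Now apply Lemma~\ref{lem:tools}(a).
\end{enumerate}

Call an accepted local move a \emph{discovery} if it places a point in some $F_j$ that was disjoint from the current state. We claim that for $|S|<k_n$,
\begin{equation}\label{eq:discovery}
\mathbb P(\text{discovery}\mid X_t=S)\le C\delta(\log n)\,\vartheta(S)+e^{-\lambda/5}.
\end{equation}

Suppose first that $S$ has a steep deletion. By (b), all but $C\log n$ of its deletions are steep, so \eqref{eq:steep} gives $\vartheta(S)\ge c/\log n$. A local move proposes a new point in $\bigcup_jF_j$ with probability at most $C\delta$. This gives \eqref{eq:discovery}.

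Suppose next that $S$ has no steep deletion. By (a), $S\cap F_j=\emptyset$ implies $S\cap J_j=\emptyset$. Let a local move produce $S'$ with a point $y$ in such an $F_j$. Then $|S'\cap J_j|\le2$, so (a) gives
\[
\Phi(S')\le\Phi(S'-y)-\lambda+C\xi .
\]
The set $S'-y$ is $S$ for a single birth, $S-x$ for a shift, and $S+x$ for a paired birth. In each case $\Phi(S'-y)\le\Phi(S)+\lambda/2$, except for a paired birth with $(S,S+x)$ steep. By \eqref{eq:steep}, these exceptional pairs are proposed with probability at most $C\delta\,\vartheta(S)$. Every other such $S'$ has $\mathsf P(S,S')\le\pi(S')/\pi(S)\le e^{-\lambda/4}$, and there are $O(n^2)$ of them. This proves \eqref{eq:discovery}.

By \eqref{eq:budget} and \eqref{eq:discovery}, the probability of a discovery by time $n^B$ is at most
\[
C\delta(\log n)\,n^{1/4}/\lambda+o(1)=C(\log n)/\lambda+o(1)\longrightarrow0 .
\]
By \eqref{eq:indep}, with probability tending to one the default start and all independent proposals lie in $\mathcal B$. A local move that is not a discovery cannot leave $\mathcal B$. Every member of $\mathcal B$ overlooks the signal, so (ii) follows.\qed

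\section{The speed penalty and the variance range}\label{app:remark}

\paragraph{Theorem~\ref{thm:lower}(i) with the speed penalty.}
Let $S_0$ be the initial state and $f'=f-f_1$. Since $f_1$ is orthogonal to $\mathcal L_{S_0}$, we have $P_{S_0}Y=f'+P_{S_0}\eps$. By \eqref{eq:affine} and \eqref{eq:noise}, its velocities are within $o(1)$ of those of $f'$. The speed penalty is thus $O(1)$ at $S_0$ and nonnegative elsewhere. The upper bounds on $\pi(\cdot)/\pi(S_0)$ change by a bounded factor, and the proof is otherwise the same.

\paragraph{The speed-penalized target.}
Let $S\in G_M$. By \eqref{eq:inverse}, the coefficients of $P_S\eps$ on the normalized hats are $O(\sqrt{\log n})$. Together with \eqref{eq:decay}, this bounds $\|P_SY-f\|^2$ by $C\log n$ on each true segment. Both sequences are affine on the middle half of that segment. By \eqref{eq:affine}, their velocities differ by at most $C\{\log n/(n\delta^3)\}^{1/2}=o(1)$. If $L<s_{\mathrm{cap}}$, the speed penalty therefore vanishes on $G_M$. For large $M$ this set contains all maximizers of $\Phi$ and has $\pi$-mass $1-o(1)$, which proves both assertions.

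\paragraph{Unrestricted variance.}
Take $\Omega\supseteq[\sigma_0^2/2,\,2L^2+3\sigma_0^2]$. Since $\xi k_n=o(n)$, \eqref{eq:rss} shows that $\RSS(S)/(nd)\in\Omega$ whenever $|S|\le k_n+3$. On such states $\psi(\RSS(S))$ equals $-nd\log\RSS(S)$ plus a constant, which is the likelihood term used by CPLASS. By \eqref{eq:size} and a binomial tail bound, a polynomial run from the default start proposes no larger state, with probability tending to one. On that event the two chains, driven by the same random numbers, coincide.

\end{document}
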